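# Testable Implications of Just-Identified Tables in Multivariate Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under rank and eigenvalue conditions, a trivariate mixture of $M$ product distributions is identified through one $M\times M\times 2$ contingency table, on which the model has no degrees of freedom. This article asks the converse question. If a valid $M$-class model fits every such table of a continuous distribution exactly, must the distribution be an $M$-component mixture?

Under the same conditions, we show that these tables jointly imply all the rank restrictions obtained by grouping the variables. The converse holds for $M=2$, and it holds for every $M$ if $M\times M\times 3$ tables are used. For each $M\ge 3$, however, some distribution passes every $M\times M\times 2$ table without being a finite mixture at all.

We also determine when failure is typical. Among polynomial densities of degrees at most $M-1$, $M-1$ and $d$, those that pass have positive measure if and only if $d\le\rho(\lfloor M/2\rfloor)$, where $\rho$ is the Radon–Hurwitz number. Open sets of spurious mixtures therefore occur in these families exactly when $M\equiv 0,1 \pmod 4$. Finally, we give conditions that restore the converse.

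**Key words and phrases:** finite mixture; latent class analysis; dichotomization; specification testing; eigenvalue crossing; Radon–Hurwitz number

## 1 Introduction

Latent class methods are often applied to continuous data after the variables have been cut into a few categories. Consider the model

$$F(x,y,z)=\sum_{m=1}^{M}\pi^mF_x^m(x)F_y^m(y)F_z^m(z),\qquad \pi^m\ge0,\quad\sum_{m=1}^M\pi^m=1,\tag{1}$$

with unrestricted component distributions. Its identification was studied by Hall and Zhou (2003) and Allman, Matias, and Rhodes (2009). Kasahara and Shimotsu (2010, henceforth KS) give a constructive argument in the tradition of Anderson (1954). They divide $X$ and $Y$ into $M$ cells each and $Z$ into two cells, and they obtain the parameters from an eigenvalue problem.

The resulting table has $2M^2-1$ free probabilities, and the $M$-class model for it has $2M^2-1$ parameters. A single table can therefore contradict (1) only by failing to have a valid solution, for example by producing a negative probability. The partition, however, can be chosen in infinitely many ways. Suppose that a valid solution exists for all of them. Does (1) follow?

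This question does not seem to have been asked. It is not a question of identification, since (1) is not assumed and different tables are not required to yield the same classes. We answer it in three parts.

First, just-identified tables have strong joint implications. If they all fit, then $(X,Y,1\{Z\in\delta\})$ is an $M$-component mixture for every set $\delta$, and no rank test based on grouping the variables can find more than $M$ components. Model (1) follows when $M=2$. For general $M$, it follows once $Z$ is allowed a third cell.

Second, the third cell is needed for every $M\ge3$. We construct a density for which every dichotomy of $Z$ gives an $M$-component mixture, although the density is not a finite mixture. We then determine exactly when, in a tensor-product family of densities, those that pass form a set of positive measure. The answer is given by the Radon–Hurwitz numbers, which govern vector fields on spheres.

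Third, dichotomies suffice in three situations: when the recovered components have ordered tails, when $F$ is close to a nondegenerate mixture, and when a fourth informative variable is observed.

Earlier work tests (1) on larger tables or on the whole distribution. KS recommend $M+1$ cells for their rank tests, and Kwon and Mbakop (2021) replace the partition with an integral operator. For real tensor rank, it is known that linear images with $M+1$ levels per variable suffice (Draisma and Kuttler 2014, Lemma 2.3). The commutation of slices underlies the equations of Strassen (1983) and the estimators of Bonhomme, Jochmans, and Robin (2016), and we use it as well. Allman, Rhodes, Sturmfels, and Zwiernik (2015) characterize two-class tables and examine three-class $3\times3\times2$ tables. Their results concern one table, whereas ours concern the family of all just-identified tables of a distribution.

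The closest mathematical work is on eigenvalue crossings. Following Lax (1982), Friedland, Robbin, and Sylvester (1984) determine how large a linear family of real matrices can be if its nonzero members have no repeated eigenvalue. The topological argument and the block construction in our Proposition 4 are adapted from that work. Our threshold is different because the eigenvectors here must be probability distributions. For instance, two-dimensional families without crossings exist for every $M$, whereas ours exist only for $M\equiv0,1\pmod4$.

Section 2 derives the restrictions implied by just-identified tables. Section 3 studies the distributions that pass them without satisfying (1). Section 4 gives conditions under which dichotomies suffice. All results concern population distributions, and all proofs are in the Appendix.

## 2 Restrictions implied by just-identified tables

### 2.1 Setup

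Fix $M\ge2$. Let $X$, $Y$ and $Z$ be random variables or vectors with joint distribution $F$. We identify distribution functions with measures, and we call any distribution of the form (1) an $M$-component mixture. The cells of a partition are arbitrary Borel sets and may be empty.

A contingency table *fits* if it is an $M$-component mixture. We call $F$ *admissible* if all of its $M\times M\times2$ tables fit.

For partitions $\Delta^x=\{\delta_1^x,\dots,\delta_M^x\}$ and $\Delta^y=\{\delta_1^y,\dots,\delta_M^y\}$ and a set $\delta$, define the $M\times M$ matrices

$$P_\Delta=\big[\Pr(X\in\delta_i^x,Y\in\delta_j^y)\big]_{i,j},\qquad P_{\Delta,\delta}=\big[\Pr(X\in\delta_i^x,Y\in\delta_j^y,Z\in\delta)\big]_{i,j}.$$

**Assumption 1** *The marginal distribution of each variable has no atoms.*

**Assumption 2** *For some $\Delta^x$, $\Delta^y$ and $\delta_0$, the matrix $P_\Delta$ is nonsingular and $P_{\Delta,\delta_0}P_\Delta^{-1}$ has $M$ distinct eigenvalues.*

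Assumption 2 is the observable condition in Proposition 2 of KS. It concerns a single table and does not presuppose (1).

### 2.2 Two cells for Z

Let $F_\delta$ denote the distribution of $(X,Y,1\{Z\in\delta\})$, in which $X$ and $Y$ are not discretized.

**Proposition 1** *Under Assumptions 1 and 2, $F$ is admissible if and only if $F_\delta$ is an $M$-component mixture for every $\delta$.*

Thus inequalities on small tables imply equalities on large ones. If the dependence between $X$ and $Y$ has more than $M$ dimensions, the extra dimensions can be used to push an eigenvalue of $P_{\Delta,\delta}P_\Delta^{-1}$ above one by changing the cells. The argument resembles pole placement in linear control.

KS bound the number of components from below by dividing the variables into two groups, partitioning each group, and computing the rank of the resulting two-way table. Admissibility implies all of these rank restrictions, including those that use many cells for $Z$.

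**Corollary 1** *Suppose that Assumptions 1 and 2 hold and $F$ is admissible. Then, for every division of $(X,Y,Z)$ into two groups and all partitions of the groups, the two-way table has rank at most $M$.*

### 2.3 Characterization of mixtures

**Proposition 2** *Suppose that Assumptions 1 and 2 hold. (a) $F$ is an $M$-component mixture if and only if all of its $M\times M\times3$ tables fit. (b) If $M=2$, then $F$ is a two-component mixture if and only if all of its $2\times2\times2$ tables fit.*

**Remark 1**

1. Assumption 1 is used only to replace random assignments to cells with ordinary partitions. The results hold for discrete variables if randomized recodings are counted as partitions.

2. Cut points alone are not enough. An equicorrelated trivariate normal distribution with positive correlation is multivariate totally positive of order two, and so are its cut-point tables (Karlin and Rinott 1980). Every $2\times2\times2$ table with this property is a two-class table (Allman et al. 2015). Yet this distribution is not a finite mixture, because its bivariate marginals have infinite rank.

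## 3 Admissible distributions that are not M-component mixtures

### 3.1 An example with no finite mixture representation

On $[0,2\pi)^2\times[-\pi/3,\pi/3]$, let

$$f(x,y,z)=\frac{[2+\cos(x-y)]\cos z-\cos(x-3z)-\cos(y-3z)-\frac12\cos(x+y-3z)}{8\sqrt3\,\pi^2}.\tag{2}$$

**Proposition 3** *(a) The function (2) is a density that satisfies Assumptions 1 and 2 with $M=3$. For every $\delta$, $F_\delta$ is a three-component mixture with proportions $(1/3,1/3,1/3)$. However, $F$ is not a finite mixture of product distributions. (b) For every $M\ge3$, there is an admissible distribution that satisfies Assumptions 1 and 2 and is not a finite mixture of product distributions.*

In (2), the class densities of $X$ and $Y$ are proportional to $1+\cos(\cdot-\theta)$ for three equally spaced angles $\theta$, and this triangle rotates as $\delta$ changes. Families of inscribed triangles are a familiar source of nonuniqueness with two variables (Mond, Smith, and van Straten 2003). Here a dichotomy of the third variable typically removes the nonuniqueness, but different dichotomies select different triangles.

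Proposition 3 does not conflict with KS, whose identification results assume (1). It shows that exact fit on every dichotomy does not establish (1), even together with stable mixing proportions and all the rank restrictions of Corollary 1.

### 3.2 Size of the set of admissible distributions

We next ask whether such examples are exceptional. Let $\mathcal U_x$, $\mathcal U_y$ and $\mathcal U_z$ be subspaces of $L^\infty[0,1]$ that contain the constants and have dimensions $M$, $M$ and $d+1$, where $d\ge1$. Polynomials and histograms are examples. Let $\mathcal F$ be the set of probability densities in $\mathcal U_x\otimes\mathcal U_y\otimes\mathcal U_z$. It is a convex set of dimension $M^2(d+1)-1$, and we equip it with Lebesgue measure of that dimension.

Write a positive integer $n$ as an odd multiple of $2^{4a+b}$ with $0\le b\le3$. Its Radon–Hurwitz number is $\rho(n)=8a+2^b$.

**Proposition 4** *For any choice of $\mathcal U_x$, $\mathcal U_y$ and $\mathcal U_z$, the following hold.*

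*(a) If $d>\rho(\lfloor M/2\rfloor)$, the admissible densities have measure zero in $\mathcal F$.*

*(b) If $d\le\rho(\lfloor M/2\rfloor)$, then $\mathcal F$ contains a nonempty open set of admissible densities that satisfy Assumption 2. For each of them, the $M$ class probabilities $\Pr(Z\in\delta\mid m)$ of $F_\delta$ are distinct unless the event $\{Z\in\delta\}$ is independent of $(X,Y)$.*

*(c) If $d\ge2$, almost every density in $\mathcal F$ has no mixture representation with fewer than $3M/2$ components.*

The first values of the threshold are as follows.

| $M$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 | 12, 13 | 14, 15 | 16, 17 |
|---|---|---|---|---|---|---|---|---|
| $\rho(\lfloor M/2\rfloor)$ | 1 | 2 | 1 | 4 | 1 | 2 | 1 | 8 |

When $2\le d\le\rho(\lfloor M/2\rfloor)$, an open set of densities passes every dichotomy with $M$ classes while requiring at least $3M/2$. Such a $d$ exists if and only if $M\equiv0,1\pmod4$.

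The obstruction arises as follows. If there are no ties, the classes can be ordered by $\Pr(Z\in\delta\mid m)$, and they vary continuously with $\delta$. Replacing $\delta$ by its complement reverses the order. A continuously varying basis with this symmetry exists only in certain dimensions.

## 4 Conditions under which dichotomies suffice

### 4.1 Three-variable case

The examples above need room for the components to move. A tail condition, which can be checked on a single dichotomy, removes that room.

**Proposition 5** *Suppose that Assumptions 1 and 2 hold and $F$ is admissible. Suppose also that the components of $F_{\delta_0}$ can be ordered so that, for each $l\ge2$, no constant $c$ satisfies $F_x^l\le c\,(F_x^1+\dots+F_x^{l-1})$ as measures. Then $F$ is an $M$-component mixture.*

The condition holds, for example, when the $F_x^m$ are distinct univariate normal distributions. Even without a tail condition, dichotomies detect all sufficiently small departures from a nondegenerate mixture.

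**Proposition 6** *Let $M\ge3$. Let $F^0$ be an $M$-component mixture that satisfies Assumption 2 and in which any three of the $F_z^m$ are linearly independent. Then $F^0$ has a total variation neighborhood in which every admissible distribution satisfying Assumption 1 is an $M$-component mixture.*

**Remark 2**

1. The proof of Proposition 6 uses dichotomies at which two eigenvalues are nearly tied. These are poor choices for identification, but they are the ones that expose small misspecifications.

2. The independence condition cannot be dropped. Let $F$ have density (2), and obtain $F^0$ by redrawing $Z$ given its sign. Then $F^0$ is a three-component mixture that satisfies Assumption 2. By Lemmas 1 and 2 in the Appendix, $(1-\epsilon)F^0+\epsilon F$ is admissible but is not a three-component mixture for any $\epsilon\in(0,1]$.

### 4.2 General k-variate case

**Corollary 2** *Let $W=(X,Y,Z_1,\dots,Z_n)$ with $n\ge2$ satisfy Assumption 1. Suppose that $(X,Y,Z_1)$ and $(X,Y,Z_2)$ both satisfy Assumption 2 with the same $\Delta^x$ and $\Delta^y$. Then $W$ is a mixture of $M$ product distributions if and only if all of its $M\times M\times2\times\dots\times2$ tables are.*

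## 5 Appendix: proofs

### 5.1 Preliminaries

For bounded measurable functions, write $T(\alpha,\beta,h)=E[\alpha(X)\beta(Y)h(Z)]$, applied entrywise to vectors of functions. A *random partition* is a vector of nonnegative measurable functions that sum to one.

**Lemma 1** *Under Assumption 1, the array $T(\tilde a_i,\tilde b_j,\tilde h_l)$ formed from random partitions is the table of an ordinary partition with the same numbers of cells. The same holds for more variables.*

*Proof.* We use the theorem of Dvoretzky, Wald, and Wolfowitz (1951). Given finitely many finite atomless measures and a random partition $\tilde a$, there is a partition whose $i$-th cell has, under each measure, mass equal to the integral of $\tilde a_i$. Apply it to the measures $T(\cdot,\tilde b_j,\tilde h_l)$, and then repeat for each remaining variable. □

Under Assumption 2, let $a$ and $b$ be the column vectors of cell indicators of $\Delta^x$ and $\Delta^y$, and let $h_0$ be the indicator of $\delta_0$. With $\iota$ a vector of ones, set

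$$P(h)=T(a,b',h),\qquad P=P(1),\qquad H(h)=P(h)P^{-1},\qquad e=P\iota.$$

The map $H$ is linear, and $H(1)=I$. If $F$ is admissible and $0\le h\le1$, Lemma 1 gives

$$P=L_xVL_y',\qquad P(h)=L_xDVL_y',\qquad H(h)=L_xDL_x^{-1},\qquad e=\sum_m\pi^mp_x^m.\tag{3}$$

Here the columns $p_x^m$ of $L_x$ and $p_y^m$ of $L_y$ are probability vectors, $V=\mathrm{diag}(\pi^m)$, and $D=\mathrm{diag}(\lambda^m)$ with $\lambda^m\in[0,1]$. All of these may depend on $h$. Since $P$ is nonsingular, so are $L_x$ and $L_y$, and every $\pi^m$ is positive. By affine rescaling, (3) holds with real $\lambda^m$ for every bounded $h$.

### 5.2 Proof of Proposition 1

The "if" part is immediate. Suppose that $F$ is admissible. In Steps 1 and 2, fix $h$ such that $0\le h\le1$ and $H(h)$ has distinct eigenvalues.

*Step 1: rank.* Let $\tilde a$ and $\tilde b$ be $M$-vectors of bounded functions, each summing to one but possibly taking negative values. We claim that

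$$\det T(\tilde a,\tilde b',1)\ne0\quad\Longrightarrow\quad\det T(\tilde a,\tilde b',h-\lambda)\ne0\ \text{ for all }\lambda>1.\tag{4}$$

For small $\epsilon>0$, the nonsingular matrix $\epsilon I+(1-\epsilon)\iota\iota'/M$ maps $\tilde a$ and $\tilde b$ to random partitions. Their table fits, so its eigenvalues lie in $[0,1]$ as in (3). This proves (4).

Let $\alpha$ and $\beta$ be bounded functions with $T(\alpha,b,1)=0$ and $T(a,\beta,1)=0$. We show that

$$T(\alpha,b,h)=0,\qquad T(a,\beta,h)=0,\qquad T(\alpha,\beta,h)=T(\alpha,\beta,1)=0.\tag{5}$$

For $i\ne j$ and real $t$, take $\tilde a=a+t(p_x^i-p_x^j)\alpha$ and $\tilde b=b$. Then $T(\tilde a,b',1)=P$. With $w=L_y^{-1}T(\alpha,b,h)$, the matrix determinant lemma gives

$$\frac{\det T(\tilde a,b',h-\lambda)}{\det P(h-\lambda)}=1+t\left[\frac{w_i}{\pi^i(\lambda^i-\lambda)}-\frac{w_j}{\pi^j(\lambda^j-\lambda)}\right].$$

Since $t$ is arbitrary, (4) forces the bracket to vanish for all $\lambda>1$. Because $\lambda^i\ne\lambda^j$, we obtain $w_i=w_j=0$. This proves the first equality in (5), and the second is symmetric.

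Next take $\tilde a=a+t(p_x^1-p_x^2)\alpha$ and $\tilde b=b+(p_y^1-p_y^2)\beta$. The ratio of determinants is now $1+tR(\lambda)$, where

$$R(\lambda)=\big[T(\alpha,\beta,h)-\lambda T(\alpha,\beta,1)\big]\left[\frac1{\pi^1(\lambda^1-\lambda)}+\frac1{\pi^2(\lambda^2-\lambda)}\right].$$

If the first factor is not identically zero, it cancels at most one of the two poles. Then $R$ is nonconstant, and $t=-1/R(\lambda)$ takes infinitely many values as $\lambda$ ranges over $(1,\infty)$. The matrix $T(\tilde a,\tilde b',1)$ is singular for at most one $t$, so (4) is violated. This proves (5).

Define the vectors of measures $\mu=T(\cdot,b,1)$ and $\nu=T(a,\cdot,1)$. For arbitrary bounded $\alpha$ and $\beta$, apply (5) to $\alpha-\mu(\alpha)'P^{-1}a$ and $\beta-b'P^{-1}\nu(\beta)$. This yields

$$T(\alpha,\beta,h)=\mu(\alpha)'P^{-1}P(h)P^{-1}\nu(\beta),\tag{6}$$

and the same identity with $1$ in place of $h$.

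*Step 2: nonnegativity.* Define the signed measures

$$F_x^m=\mu'P^{-1}p_x^m,\qquad F_y^m=(p_y^m)'P^{-1}\nu.\tag{7}$$

They have total mass one. By (3) and (6),

$$T(\alpha,\beta,1)=\sum_m\pi^mF_x^m(\alpha)F_y^m(\beta),\qquad T(\alpha,\beta,h)=\sum_m\pi^m\lambda^mF_x^m(\alpha)F_y^m(\beta).\tag{8}$$

Let $0\le\alpha\le1$. If $\mu(\alpha)=c\mu(1)$ for some $c$, then $F_x^m(\alpha)=c=E\alpha(X)\ge0$.

Otherwise, complete $\mu(1),\mu(\alpha)$ to a basis of $\mathbb R^M$ with $M-2$ of the vectors $\mu(a_i)$. Let $\tilde a$ consist of $\alpha/2$, the corresponding functions $a_i/2$, and one minus their sum. This is a random partition, and $T(\tilde a,b',1)$ is nonsingular. By (8), the vectors $F_x^m(\tilde a)$ are eigenvectors of $T(\tilde a,b',h)T(\tilde a,b',1)^{-1}$ for the distinct eigenvalues $\lambda^m$, and each sums to one. The table fits, so they are probability vectors. Hence $F_x^m(\alpha)\ge0$.

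The same argument applies to $F_y^m$. Thus (7) defines probability measures.

*Step 3: ties.* Now let $0\le h\le1$ be arbitrary. The discriminant of the characteristic polynomial of $H((1-\epsilon)h+\epsilon h_0)$ is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. Steps 1 and 2 therefore apply along a sequence $\epsilon\downarrow0$. Passing to the limit gives (6) for this $h$, and by linearity for all bounded $h$.

The measures (7) lie in fixed finite-dimensional spaces, in which the probability measures form compact sets. Taking a convergent subsequence gives (8) with valid parameters. The choice $h=1_\delta$ completes the proof. □

### 5.3 Proof of Corollary 1

By (6), the measure $T(\alpha,\cdot,\cdot)$ is a linear function of $\mu(\alpha)\in\mathbb R^M$. This settles the grouping of $X$ against $(Y,Z)$, and the grouping of $Y$ against $(X,Z)$ is symmetric.

The measure $T(\cdot,\cdot,h)$ is a linear function of $H(h)$. If $H(h)e=0$, then (3) gives $\sum_m\pi^m\lambda^mp_x^m=0$, so $H(h)=0$. Hence

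$$\dim\{H(h):h\text{ bounded}\}\le M,\tag{9}$$

which settles the third grouping. □

### 5.4 Proof of Proposition 2

**Lemma 2** *Under Assumptions 1 and 2, an admissible $F$ is an $M$-component mixture if and only if every $H(h)$ commutes with $H(h_0)$.*

*Proof.* Under (1), the matrix $L_x$ in (3) can be chosen independently of $h$, which gives necessity.

Conversely, take $L_x$, $L_y$, $V$ and the probability measures (7) from $h_0$. The eigenvalues of $H(h_0)$ are distinct, so commutation implies $H(h)=L_xD(h)L_x^{-1}$ with $D(h)$ diagonal. Put $F_z^m(\delta)=D(1_\delta)_{mm}$. This is a linear combination of the measures $T(a_i,b_j,\cdot)$. It has total mass one, and its values are eigenvalues of $H(1_\delta)$ and so lie in $[0,1]$. Substituting $P(h)=L_xD(h)VL_y'$ into (6) gives (1). □

Necessity is clear in both parts of the proposition. For sufficiency in (a), note first that $F$ is admissible. For $0\le h\le1$, the table formed from $a$, $b$ and the random partition $(h_0/2,\,h/2,\,1-h_0/2-h/2)$ fits. Hence $H(h_0)$ and $H(h)$ are diagonal in a common basis, and Lemma 2 applies.

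For (b), inequality (9) shows that every $H(h)$ is a linear combination of $I$ and $H(h_0)$. Lemma 2 applies again. □

### 5.5 Proof of Proposition 3

Let $k_\theta(x)=1+\cos(x-\theta)$. For real $s$ and complex $c$, define

$$g_{s,c}(x,y)=s\left[1+\tfrac12\cos(x-y)\right]+\mathrm{Re}\left[\bar c\left(e^{ix}+e^{iy}+\tfrac12e^{i(x+y)}\right)\right].$$

Write $c=re^{3i\omega}$, where $r$ is real and of either sign. For $m=-1,0,1$, put

$$\theta_m=2\omega+2\pi m/3,\qquad w_m=\tfrac13\left[s+2r\cos(\omega-2\pi m/3)\right].$$

Summing over the cube roots of unity gives $\sum_mw_m=s$ and $\sum_mw_me^{i\theta_m}=\sum_mw_me^{2i\theta_m}=c$. We also have

$$k_\theta(x)k_\theta(y)=1+\tfrac12\cos(x-y)+\cos(x-\theta)+\cos(y-\theta)+\tfrac12\cos(x+y-2\theta).$$

Consequently,

$$g_{s,c}(x,y)=\sum_mw_mk_{\theta_m}(x)k_{\theta_m}(y).\tag{10}$$

*The function (2) is a density.* Its numerator is $g_{s,c}$ with $s=2\cos z$, $r=-1$ and $\omega=z$. Then $w_0=0$, and the numerator equals

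$$\sum_{m=\pm1}\left(\cos z-\frac{m\sin z}{\sqrt3}\right)k_{2z+2\pi m/3}(x)\,k_{2z+2\pi m/3}(y).\tag{11}$$

Both weights are positive for $|z|<\pi/3$. Thus the numerator is nonnegative and is a positive semidefinite kernel in $(x,y)$. Its total integral is $8\sqrt3\pi^2$.

*Every $F_\delta$ is a mixture.* Integrating (2) over $z\in\delta$ gives $g_{s,c}/4\pi^2$, where

$$s=\Pr(Z\in\delta),\qquad c=-\frac1{2\sqrt3}\int_\delta e^{3iz}\,dz.$$

Because $e^{3iz}$ integrates to zero on $[-\pi/3,\pi/3]$, the complement of $\delta$ gives $g_{1-s,-c}/4\pi^2$. By (10), the two kernels have representations with the same angles and with weights $w_m$ and $1/3-w_m$. Both kernels are positive semidefinite, and the three functions $k_{\theta_m}$ are linearly independent. Hence $0\le w_m\le1/3$, and $F_\delta$ is a mixture with equal proportions and $\Pr(Z\in\delta\mid m)=3w_m$.

*Assumption 2 holds.* Divide $[0,2\pi)$ into three equal intervals. A nonzero trigonometric polynomial of degree at most one has at most two zeros, so it cannot integrate to zero on all three intervals. Hence $P_\Delta$ is nonsingular. For $\delta_0=[0,\pi/3]$, the number $c$ is nonzero and purely imaginary. We may take $\omega=\pi/6$, and the eigenvalues $s$ and $s\pm\sqrt3r$ are distinct.

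*There is no finite representation.* We count zero patterns, a standard device for bounding nonnegative rank. For bivariate examples of rank three and unbounded nonnegative rank, see Beasley and Laffey (2009) and Drnovšek and Kandić (2026).

Suppose that $F$ is a finite mixture. For almost every $z$, the conditional distribution of $(X,Y)$ is then a convex combination of a fixed finite list of measures. Two distinct such points in $(-\pi/3,\pi/3)$ put positive weight on the same members of the list. Each of the two conditional densities is then bounded by a multiple of the other, and by continuity they have the same zeros. But (11) vanishes exactly when

$$\{x,y\}=\{2z+\pi+2\pi/3,\ 2z+\pi-2\pi/3\}\pmod{2\pi},$$

and this set determines $z$. The contradiction proves (a).

For (b), mix (2) with $M-3$ product densities. Let their $X$ and $Y$ factors be supported on mutually disjoint intervals outside $[0,2\pi)$. Let their $Z$ factors give $\delta_0$ probabilities that differ from each other and from the three eigenvalues above. Every $F_\delta$ is then an $M$-component mixture, and Assumptions 1 and 2 hold. Conditioning a finite mixture on $X\in[0,2\pi)$ gives a finite mixture, whereas here it gives (2). □

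### 5.6 Proof of Proposition 4

Choose $L^2$-orthonormal bases $\phi$, $\psi$ and $(1,\gamma_1,\dots,\gamma_d)$ of the three spaces, with $\phi_1=\psi_1=1$. Write

$$f(x,y,z)=\phi(x)'\big[C_0+C(\gamma(z))\big]\psi(y),\qquad C(\xi)=\sum_{j=1}^d\xi_jC_j.$$

The coefficients range over a subset of the hyperplane $(C_0)_{11}=1$, and $C_0$ is nonsingular outside a null set. Put $G(\xi)=C(\xi)C_0^{-1}$ and $n=\lfloor M/2\rfloor$.

*Part (a).* Let $\mathcal S$ consist of the points of the hyperplane at which $C_0$ is nonsingular and, for every $\xi\in\mathbb R^d$, there is a representation

$$C_0=\sum_{m=1}^M\pi^mu^m(v^m)',\qquad C(\xi)=\sum_{m=1}^M\pi^m\lambda^mu^m(v^m)',\tag{12}$$

with real parameters, $\pi^m>0$ and $u_1^m=v_1^m=1$.

Every admissible density with nonsingular $C_0$ belongs to $\mathcal S$. To see this, take random partitions that are bases of $\mathcal U_x$ and $\mathcal U_y$, together with $h=1/2+\epsilon\xi'\gamma$ for small $\epsilon$. The table fits, and changing bases to $\phi$ and $\psi$ gives (12).

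The set $\mathcal S$ is semialgebraic by the Tarski–Seidenberg theorem. If it is not null, it therefore has an interior point, which we fix. At this point, $G(\xi)$ has distinct eigenvalues for every $\xi\ne0$. Indeed, if $\lambda^1=\lambda^2$ in (12), adding a small multiple of $u^1(v^2)'$ to $C(\xi)$ would make $G(\xi)$ nondiagonalizable. This is impossible within $\mathcal S$.

For $\xi$ on the unit sphere, label the eigenvectors $u^m(\xi)$ in increasing order of their eigenvalues. The normalization $u_1^m=1$ makes them unique and continuous. Since $G(-\xi)=-G(\xi)$,

$$u^m(-\xi)=u^{M+1-m}(\xi).$$

Take the differences and the sums of $u^m$ and $u^{M+1-m}$ for $m\le n$, together with the middle eigenvector if $M$ is odd. They form a continuous basis of $\mathbb R^M$ consisting of $n$ odd and $M-n$ even functions of $\xi$.

Over the projective space $\mathbb{RP}^{d-1}$, a nonvanishing even vector function spans a trivial line bundle. A nonvanishing odd one spans a copy of the tautological line bundle $\eta$. Therefore $n([\eta]-1)=0$ in the reduced real K-theory of $\mathbb{RP}^{d-1}$.

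By Adams (1962, Theorem 7.4), the order of $[\eta]-1$ is $2^\varphi$, where $\varphi$ counts the integers in $\{1,\dots,d-1\}$ that are congruent to $0$, $1$, $2$ or $4$ modulo $8$. Thus $2^\varphi$ divides $n$, which is equivalent to $d\le\rho(n)$.

*Part (b).* Let $\Gamma=\operatorname{ess\,sup}_z|\gamma(z)|$. Let $\mathcal O$ be the set of coefficients such that $C_0$ is nonsingular and, for every unit vector $\xi$, (12) holds with the following properties:

- the $\lambda^m$ are distinct and satisfy $|\lambda^m|<1/\Gamma$;
- the functions $\phi'u^m$ and $\psi'v^m$ are bounded below by positive constants.

The terms $\pi^mu^m(v^m)'$ are the spectral projections of $G(\xi)$ multiplied by $C_0$. Simple real eigenvalues remain real under small real perturbations, and their projections vary continuously. By compactness of the sphere, $\mathcal O$ is open.

Fix a point of $\mathcal O$. For any $\xi$ and any real $s$, the parameters at $\xi/|\xi|$ (at any unit vector if $\xi=0$) give

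$$sC_0+C(\xi)=\sum_m\pi^m\big(s+|\xi|\lambda^m\big)u^m(v^m)'.$$

Taking $s=1$ and $\xi=\gamma(z)$ shows that $f$ is a density.

Next let $s$ be the Lebesgue measure of $\delta\subset[0,1]$, and let $\xi=\int_\delta\gamma$. Since $\int_0^1\gamma=0$, we have $|\xi|\le\Gamma\min(s,1-s)$. Hence $F_\delta$ is a mixture with class densities $\phi'u^m$ and $\psi'v^m$, and with class probabilities $s+|\xi|\lambda^m\in[0,1]$. These probabilities are distinct if $\xi\ne0$. If $\xi=0$, the event is independent of $(X,Y)$. Assumption 2 follows by applying Lemma 1 to the random partitions used in part (a).

It remains to show that $\mathcal O$ is nonempty. Since $d\le\rho(n)$, there is a linear family of real $n\times n$ matrices with $O(\xi)'O(\xi)=|\xi|^2I$ (Radon 1922). With $\Lambda=\mathrm{diag}(1,\dots,n)$, let

$$S(\xi)=\begin{pmatrix}0&\Lambda O(\xi)'\\O(\xi)\Lambda&0\end{pmatrix},$$

and add a zero row and column if $M$ is odd.

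Let $\varepsilon_j$ be the $j$-th coordinate vector of $\mathbb R^n$. For unit $\xi$, the vectors $(\varepsilon_j,\pm O(\xi)\varepsilon_j)/\sqrt2$ are orthonormal eigenvectors with eigenvalues $\pm j$. If $M$ is odd, the last coordinate vector is a further eigenvector, with eigenvalue zero.

Each of these $M$ vectors has inner product $M^{-1/2}$ with the fixed unit vector $M^{-1/2}(\sqrt2\,\iota,0,1)$, whose last entry is omitted if $M$ is even. After a fixed orthogonal change of coordinates, the eigenvectors $w^m(\xi)$ therefore all have first coordinate $M^{-1/2}$.

Let $J=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$, $C_0=J^2$ and $C(\xi)=\epsilon JS(\xi)J$. Then (12) holds with $\pi^m=1/M$, $u^m=v^m=\sqrt M\,Jw^m(\xi)$, and distinct eigenvalues of modulus at most $\epsilon n$. As $\epsilon\to0$, the functions $\phi'u^m$ and $\psi'v^m$ tend to one uniformly, and the convergence is uniform in $\xi$. Hence this point lies in $\mathcal O$ for small $\epsilon>0$.

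*Part (c).* The entries of $C_0$, $C_1$ and $C_2$ are expectations of products of a function of each variable. A mixture representation thus writes the array $(C_0,C_1,C_2)$ as a sum of rank-one arrays, one for each component. By Strassen (1983), when $C_0$ is nonsingular, the number of terms is at least

$$M+\tfrac12\operatorname{rank}\big(C_1C_0^{-1}C_2-C_2C_0^{-1}C_1\big).$$

The matrix in parentheses is nonsingular when $C_0=I$, $C_1$ is diagonal with distinct entries, and $C_2$ is a cyclic shift. Its determinant is a rational function of the coefficients, so it is nonsingular on an open set of full measure. □

### 5.7 Proof of Proposition 5

This proof and the next use the theorem of Motzkin and Taussky (1955): if every complex linear combination of two matrices is diagonalizable, then the two matrices commute.

Fix a bounded $h$. Express $A=H(h_0)$ and $B=H(h)$ in the eigenbasis $p_x^1,\dots,p_x^M$ of $H(h_0)$, so that $A=\mathrm{diag}(\lambda^m)$. For real $t$ near zero, $A+tB$ has distinct eigenvalues and differentiable eigenvectors $c^m(t)$. We normalize their coordinates to sum to one, with $c^m(0)$ equal to the $m$-th coordinate vector. Step 2 of Section 5.2, applied to an affine rescaling of $h_0+th$, shows that $\sum_jc_j^m(t)F_x^j$ is a probability measure.

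Let $E_l$ be the span of the first $l$ coordinate vectors. We show by downward induction that each $E_l$ is invariant under $B$. This is trivial for $l=M$.

If $E_l$ is invariant, then $c^m(t)\in E_l$ for $m<l$ and small $t$. A negative value of $c_l^m(t)$ would bound $F_x^l$ by a multiple of $F_x^1+\dots+F_x^{l-1}$. Hence $c_l^m(t)\ge0=c_l^m(0)$, so the derivative of $c_l^m$ at zero vanishes. Differentiating the eigenvalue equation shows that this derivative is $B_{lm}/(\lambda^m-\lambda^l)$. Thus $B_{lm}=0$ for $m<l$, and $E_{l-1}$ is invariant.

It follows that $B$ is triangular, and $B+tA$ has eigenvalues $B_{mm}+t\lambda^m$. They are distinct when $t$ is not real. For real $t$, the matrix $B+tA$ is diagonalizable by (3), and so is $A$. The Motzkin–Taussky theorem gives $AB=BA$, and Lemma 2 completes the proof. □

### 5.8 Proof of Proposition 6

Let $\lambda^m=F_z^m(h_0)$ under $F^0$. Choose a bounded $h_1$ such that no three of the points $(\lambda^m,\kappa^m)$ are collinear, where $\kappa^m=F_z^m(h_1)$. This is possible because, by the independence condition, the collinearity determinant of each triple is a nonzero linear functional of $h_1$.

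Work in the eigenbasis of $H(h_0)$ under $F^0$. The triple $(H(h_0),H(h_1),e)$ then equals

$$(A^0,B^0,e^0)=\big(\mathrm{diag}(\lambda^m),\ \mathrm{diag}(\kappa^m),\ (\pi^1,\dots,\pi^M)'\big).$$

*Claim.* Let $(A,B,e)$ be real and sufficiently close to $(A^0,B^0,e^0)$. Suppose that, for every real $t$, $B+tA$ has a real eigenbasis in which $e$ has no zero coordinate. Then $AB=BA$.

The lines $t\mapsto\kappa^m+t\lambda^m$ meet in $\binom M2$ distinct points. Around the intersection of lines $i$ and $j$, choose the product of a small closed $t$-interval and a complex disc. We may take these products to be pairwise disjoint. We may also arrange that, throughout the interval, the $i$-th and $j$-th eigenvalues lie inside the disc and all others lie outside its closure.

For nearby $(A,B)$, let $Q(t)$ be the spectral projection of $B+tA$ associated with this disc. It is real and continuous, and its range projects isomorphically onto coordinates $i$ and $j$. Consider the minor formed by rows $i$ and $j$ of

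$$\big[\,Q(t)e,\ (B+tA)Q(t)e\,\big].$$

At $(A^0,B^0,e^0)$, it equals $\pi^i\pi^j[\kappa^j-\kappa^i+t(\lambda^j-\lambda^i)]$, which has opposite signs at the two ends of the interval. This sign change persists for nearby triples. At some $t$ in the interval, the two columns are therefore linearly dependent. By hypothesis, $Q(t)e$ is a combination of two independent eigenvectors with nonzero coefficients, so their eigenvalues must coincide.

We have thus found $\binom M2$ distinct real pairs $(t^*,\lambda^*)$ such that $\lambda^*$ is a double eigenvalue of $B+t^*A$. The discriminant of the characteristic polynomial of $B+tA$ has degree $M(M-1)$ in $t$, because $A$ has distinct eigenvalues. Since $B+t^*A$ is diagonalizable, the Bauer–Fike inequality shows that the eigenvalues move by $O(|t-t^*|)$ near $t^*$. Each pair therefore contributes at least two to the multiplicity of the root $t^*$.

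These contributions exhaust the degree, so the discriminant has only real roots. Hence $B+tA$ is also diagonalizable for nonreal $t$, and the Motzkin–Taussky theorem proves the claim.

Now let $F$ be admissible, satisfy Assumption 1, and be close enough to $F^0$. Then Assumption 2 holds, and $(H(h_0),H(h_1),e)$ lies in an open neighborhood on which the claim applies. For any bounded $h$, so does $(H(h_0),H(h_1+\epsilon h),e)$ when $\epsilon$ is small. The hypothesis of the claim holds by (3). Hence $H(h_0)$ commutes with $H(h_1)$ and with $H(h_1+\epsilon h)$, and therefore with $H(h)$. Lemma 2 completes the proof. □

### 5.9 Proof of Corollary 2

Necessity is clear. For sufficiency, define $T$ and $H$ with $Z=(Z_1,\dots,Z_n)$. Let $h_j$ be a function of $Z_j$ with values in $[0,1]$. By Lemma 1, the tables formed with the random dichotomies $(h_j,1-h_j)$ fit. Hence $H(h_1),\dots,H(h_n)$ commute, and

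$$H(h_1\cdots h_n)=H(h_1)\cdots H(h_n).$$

The two matrices supplied by Assumption 2 commute, and each has distinct eigenvalues, so they share an eigenbasis. Every $H(h_j)$ commutes with at least one of them and is therefore diagonal in this basis. As in Lemma 2, its diagonal entries define probability measures $F_{z_j}^m$.

Suppose that $H(h_1)$ has distinct eigenvalues, and let $h=(1-\epsilon)h_1+\epsilon h_1\cdots h_n$ with $0\le\epsilon\le1$. Every $M\times M\times2$ table formed with $(h,1-h)$ is obtained by recoding the $Z$-cells of a table that fits, so it also fits. Step 1 of Section 5.2 thus applies for all small $\epsilon\ge0$ and gives (6) for $h_1\cdots h_n$. By linearity, this extends to every $h_1$.

Finally, $(X,Y,Z_1)$ is admissible, so (7) defines probability measures. Substituting the diagonal forms into (6) gives the required mixture representation. □
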